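# Refitting Is Not Self-Play: Iterated RLHF Can Eliminate a Supermajority Winner

Claude

*Autonomous unpublished manuscript*

## Abstract

Swamy et al. (2024) proved that self-play on win rates computes a Minimax Winner, and that one round of reward-based RLHF need not. They suggested that frequently refitting the reward model on on-policy comparisons might restore the guarantee on average. We show that it does not, even with unlimited data, exact fits and continuous refitting. For every $\delta>0$ and every step size, we construct an instance in which one option beats each other option with probability at least $1-\delta$, yet iterated RLHF, started from the uniform policy, drives its probability to zero. The instance has $O(\delta^{-1}\log\delta^{-1})$ distinct options, which for continuous refitting is optimal up to the logarithm. For three cyclic options we determine the limit of the average policy: it is the Minimax Winner of the log-odds matrix. When all preference margins are at most $\gamma$, the worst-case limiting error for small steps is $\Theta(\gamma^3)$.

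## 1 Introduction

Reinforcement learning from human feedback (RLHF) is often run as a loop. One samples from the current policy, collects comparisons, fits a Bradley–Terry reward model, and moves the policy a short distance toward higher reward. Iterative DPO is the same loop with an implicit reward (Rafailov et al., 2023; Rosset et al., 2024).

When no reward function explains the preferences, a natural target is the *Minimax Winner*, a policy that no other policy beats more than half of the time. Self-Play Preference Optimization (`SPO`; Swamy et al., 2024) computes it by rewarding each option with its win rate against the current policy. That paper observes that a refitted reward model also depends on the current policy, and suggests that frequent refitting may therefore suffice.

There are good reasons to expect this. The two rewards always rank the options in the same order, and the two updates have the same fixed points. They differ, however, in one respect: ***the fitted reward of an option that wins with probability $1-\delta$ is roughly a quantile of the other rewards, whereas the option gains probability only if its reward exceeds their mean.*** We build preferences that keep recreating a reward distribution whose mean lies far above that quantile. Our contributions are as follows.

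**1. We show that no fixed supermajority protects a winner.** Iterated RLHF can eliminate an option that wins 99% of its comparisons with every rival. With four options, a narrower winner is eliminated on an open set of instances generated by transitive raters.

**2. We identify what refitting computes on a three-option cycle.** For every positive step size, the average policy converges to the solution of a different game.

**3. We prove nearly matching guarantees.** These locate the safe supermajority up to a logarithm, and the error under weak preferences up to a constant.

| Method | Dissent $\delta$ that a winner among $n$ options can always afford |
|---|---|
| One fit on uniform data (Borda) | $\Theta(1/n)$ (Baharad & Nitzan, 2003) |
| Continuous on-policy refitting | between $\frac1{2n}$ and $O(\frac{\log n}{n})$ (this paper) |
| `SPO` | any $\delta<1/2$ |

**Related work is in Appendix A and full proofs are in Appendix B.**

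## 2 Iterated RLHF as a Game Solver

### 2.1 Preliminaries

**Preferences.** There are $n$ options, and $i$ beats $j$ with probability $Q_{ij}=1-Q_{ji}\in(0,1)$. The *margins* are $\mathcal P_{ij}=2Q_{ij}-1$ and the *log-odds* are $L_{ij}=\log(Q_{ij}/Q_{ji})$. A policy is a distribution $p$ over options. Its error is $\mathrm{gap}(p)=\max_i(\mathcal Pp)_i\in[0,1]$, which vanishes exactly at Minimax Winners.

We call $c$ a *$\delta$-winner* if $Q_{cj}\ge1-\delta$ for all $j\ne c$. If $\delta<1/2$, then $c$ is a Condorcet winner and is the unique Minimax Winner.

**Reward model.** Let $\sigma$ be the logistic function. The on-policy reward $r=r(p)$ maximizes $\sum_{i,j}p_ip_jQ_{ij}\log\sigma(r_i-r_j)$. Equivalently,

$$F(r_i)=(Qp)_i\ \text{ for all } i,\qquad\text{where } F(x)=\sum_jp_j\,\sigma(x-r_j).\tag{1}$$

Equation (1) also defines the rewards of options with $p_i=0$. Unless stated otherwise, we normalize $p^\top r=0$.

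**Algorithm.** *Iterated RLHF with step size $\eta>0$* is the update

$$p_i(t+\eta)\propto p_i(t)\exp\big(\eta\,r_i(p(t))\big),\qquad t=0,\eta,2\eta,\dots$$

This is exact KL-regularized reward maximization, or exact DPO with $\beta=1/\eta$, using the previous policy as the reference. By $\eta=0$ we mean continuous refitting, $\dot p_i=p_ir_i(p)$. We write $\bar p$ for the time average of the policies.

We often work with *scores* $y=\log p$, taken modulo constants. They change by $\int r\,d_\eta t$. Here $d_\eta t$ denotes the left Riemann sum with mesh $\eta$, or the ordinary integral if $\eta=0$.

`SPO` is the same update with $\mathcal Pp$ in place of $r(p)$. By Hoeffding's lemma and $p^\top\mathcal Pp=0$, each `SPO` step raises $\log\frac{p_c}{1-p_c}$ by at least $\eta(1-2\delta)-\eta^2/2$ when $c$ is a $\delta$-winner. So `SPO` with a small step finds $c$ from every full-support start.

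**Lemma 2.1.**

*(a) The reward $r(p)$ exists and is unique on the closed simplex, and it extends smoothly in $(p,Q)$ to a neighborhood of the simplex.*

*(b) For full-support $p$, its Jacobian in $y$ is $H^{-1}W$ on $\mathbb R^n/\mathbf 1$. Here $H$ is the Laplacian with weights $p_ip_j\sigma'(r_i-r_j)$, and $W_{ij}=p_ip_j(Q_{ij}-\sigma(r_i-r_j))$ is antisymmetric with $W\mathbf 1=0$.*

*(c) The update $y\mapsto y+\eta r$ is a diffeomorphism.*

### 2.2 With Three Options, Refitting Solves the Wrong Game

Suppose that $\mathcal P_{12},\mathcal P_{23},\mathcal P_{31}>0$. The Minimax Winner is then $p^\star\propto(\mathcal P_{23},\mathcal P_{31},\mathcal P_{12})$.

**Theorem 2.2.** *For every $\eta>0$ and every full-support start other than $p^\star$, the average policy converges to $p^L\propto(L_{23},L_{31},L_{12})$. If $(\mathcal P_{23},\mathcal P_{31},\mathcal P_{12})=(\gamma,\gamma/2,\gamma/2)$, then $\mathrm{gap}(p^L)\ge\gamma^3/16$. Over all three-option cycles, the supremum of $\mathrm{gap}(p^L)$ is $1$.*

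*Proof Sketch.* The flow conserves a strictly convex function, which discrete steps increase. The policy therefore spends almost all of its time near vertices. At a vertex, the fitted rewards are log-odds. ∎

### 2.3 No Supermajority Is Safe

Passing to log-odds preserves Condorcet winners, so Theorem 2.2 might suggest that iterated RLHF at least finds those. Our main result shows that it need not.

**Theorem 2.3.** *For every $\delta\in(0,1/4)$ there is $n=O(\delta^{-1}\log\delta^{-1})$ with the following property. For every $\eta\ge0$, there are a preference on $n$ options with a $\delta$-winner $c$, and a full-support start, such that:*

1. *$p_c(t)\to0$ exponentially fast;*
2. *every iterate, and every mixture of iterates, has gap at least $1-4\delta$.*

*The start becomes uniform when one losing option is replaced by $N$ identical copies. One value of $N$, and one bound on the log-odds, serve for all $\eta\in[0,1]$.*

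In particular, no rule that chooses $\eta\le1$ from the number of options and the number of steps gives an error bound tending to zero.

*Proof Sketch.* We first build a *cascade*: a Bradley–Terry block in which ever faster options arrive one after another, each taking a share of order $\delta$. Each newcomer is too rare to raise the winner's reward until a faster one has arrived. The winner therefore loses $\Omega(\delta)$ in log-probability per newcomer, and it regains only $O(\log\delta^{-1})$ when the last one takes over.

We put seven cascades on a cycle and use Brouwer's theorem to make the motion exactly periodic. We then find a full-support orbit that converges to this periodic orbit and trace it back to a uniform start. ∎

Three questions help to place this result.

**Q1: *Are that many options needed?*** For frequent refitting they are, up to the logarithm.

**Proposition 2.4.** *If $c$ is a $\delta$-winner and $(n-1)\delta<1/2$, then $p_c(t)\to1$ from every full-support start, for all $\eta\ge0$ below a positive threshold that depends on $Q$.*

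**Q2: *Does elimination require fine tuning or intransitive raters?*** The instance of Theorem 2.3 uses both. If the winner's majority may be narrow, neither is needed.

**Theorem 2.5.** *There is a nonempty open set of pairs $(Q,p(0))$ on four options on which continuous refitting drives the probability of a Condorcet winner to zero exponentially fast. Each such $Q$ is generated by a population of raters with strict rankings.*

*Proof Sketch.* Along a closed orbit of a weak three-option cycle, we expand the average reward of a fourth option that ties with the others. The third-order term averages to zero, but the fifth-order term does not, and it can be given either sign. ∎

**Q3: *Does an approximate guarantee survive?*** It does when preferences are weak.

**Proposition 2.6.** *If $|\mathcal P_{ij}|\le\gamma\le1/4$ for all $i,j$, then after $T$ steps from the uniform policy,*

$$\mathrm{gap}(\bar p)\le\frac{\log n}{2\eta T}+2\eta\gamma^2+4\gamma^3.$$

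Together with Theorem 2.2, this places the worst-case limiting gap between $\gamma^3/16$ and $6\gamma^3$ for every $0<\eta\le\gamma$.

## 3 Discussion

The guarantee of `SPO` does not extend to refitted Bradley–Terry rewards at any refitting frequency. The fit itself retains the information needed: by (1), $\sum_jp_j\tanh\frac{r_i-r_j}{2}=(\mathcal Pp)_i$, so converting fitted rewards back to win rates recovers `SPO` exactly. The failure comes from maximizing their expectation.

Our results concern tabular rewards, fresh on-policy data and a moving reference. They do not cover replay buffers or a fixed KL anchor. The instance of Theorem 2.3 depends on $\eta$. By continuity, its large gap survives small perturbations over any fixed horizon, but we do not claim that it survives them forever. Whether a large supermajority can be eliminated from an open set of starts remains open, as does the logarithmic factor.

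## A Related Work

**One-shot RLHF.** A Bradley–Terry fit ranks options by Borda score (Siththaranjan et al., 2024), so it can miss a Condorcet winner (Liu et al., 2025; Maura-Rivero et al., 2025). These results fix the sampling distribution. Game-theoretic objectives avoid the problem (Munos et al., 2023; Swamy et al., 2024), and Shi et al. (2025) characterize the payoff transformations that preserve Condorcet consistency. The log-odds game appears in Balduzzi et al. (2018).

**Iterated RLHF.** Swamy et al. (2024) report that their iterative baseline fails on three-option cycles in experiments, but they do not analyze the idealized loop. Calandriello et al. (2024) show that the regularized Nash equilibrium need not be stationary for online DPO with a fixed reference. In our setting, by contrast, the Minimax Winner is stationary.

The closest work is Chen et al. (2026), whose family of iterative IPO and DPO dynamics includes the loop studied here. They establish oscillation on a symmetric cycle and collapse onto the best option under strong transitivity. `SPO` also oscillates while solving the game on average, so oscillation does not settle the question considered here.

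**Evolutionary dynamics.** Nonlinear selection can preserve dominated strategies (Hofbauer & Weibull, 1996), and evolutionary dynamics can eliminate all equilibrium strategies in general-sum games (Viossat, 2008). From this literature we borrow the device of a cycle that an extra strategy cannot invade. The proof of Theorem 2.2 adapts the conserved-energy and outward-spiral arguments of Mertikopoulos et al. (2018) and Bailey & Piliouras (2018), and the boundary averaging of Gaunersdorfer & Hofbauer (1995).

## B Proofs

### B.1 Proof of Lemma 2.1

(a) On the support of $p$, the negative log-likelihood is strictly convex and coercive modulo constants. Off the support, (1) determines $r_i$ because $F$ is an increasing bijection onto $(0,1)$.

Equation (1) and the normalization are together equivalent to $F(r_i)-(Qp)_i+p^\top r=0$ for all $i$, as one sees by averaging over $i\sim p$. A vector $h$ in the kernel of the Jacobian of this system in $r$ satisfies

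$$\textstyle\sum_jp_j\sigma'(r_i-r_j)(h_i-h_j)+p^\top h=0\quad\text{for all }i.$$

Averaging gives $p^\top h=0$. Taking $i$ to maximize and then to minimize $h_i$ shows that $h$ is constant, hence zero. The implicit function theorem and compactness of the simplex give the smooth extension.

(b) Differentiating $\sum_je^{y_i+y_j}(\sigma(r_i-r_j)-Q_{ij})=0$ and using $W\mathbf 1=0$ gives $H\,dr=W\,dy$.

(c) The matrix $H+\eta W$ has positive definite symmetric part on $\mathbb R^n/\mathbf 1$, so the update is a local diffeomorphism. It is proper because $r$ is bounded, so it is a global diffeomorphism. ∎

### B.2 Proof of Theorem 2.2

Since $W\mathbf 1=0$, we have $W=f\Omega$, where $\Omega$ is antisymmetric with $\Omega_{12}=\Omega_{23}=\Omega_{31}=1$. If $f\le0$, then $r_i-r_j\ge L_{ij}>0$ on all three edges of the cycle, which is impossible. Hence $f>0$.

On the plane $\mathbb R^3/\mathbf 1$, the field $\Omega^\top r$ has Jacobian $f\,\Omega^\top H^{-1}\Omega$, which is symmetric and positive definite. Thus $\Omega^\top r=\nabla\mathcal E$ for a strictly convex $\mathcal E$. Since $r(p^\star)=0$, this function is minimized at $p^\star$ and has compact sublevel sets. Moreover, $\nabla\mathcal E\cdot r=0$. Therefore:

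- every nonstationary full-support orbit of the flow is a closed level curve of $\mathcal E$;
- every discrete step from $p\ne p^\star$ strictly increases $\mathcal E$.

The increase is bounded below on compact sets of scores that exclude $p^\star$. So for $\eta>0$ we have $\mathcal E\to\infty$, and $p(t)$ approaches the boundary of the simplex.

The update is continuous on the closed simplex. Any weak limit of the empirical measures of the orbit is therefore invariant and supported on the boundary. On an open edge $\{i,j\}$, each step adds $\eta L_{ij}\ne0$ to $y_i-y_j$. By Poincaré recurrence, every such limit is supported on the vertices.

The one-step change of $\log p_i$ is $\eta r_i-\log\sum_jp_je^{\eta r_j}$. This is continuous in $p$ and equals $\eta(Lp)_i$ at each vertex. Consequently,

$$0\ge t^{-1}\log p_i(t)=(L\bar p(t))_i+o(1).$$

So every limit point $q$ of $\bar p$ satisfies $Lq\le0$. Since $p^L$ is positive and $(p^L)^\top L=0$, it follows that $Lq=0$, and hence $q=p^L$.

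For margins $(\gamma,\gamma/2,\gamma/2)$, put $a=\operatorname{artanh}\gamma$ and $b=2\operatorname{artanh}(\gamma/2)$. Comparing power series term by term gives $a-b\ge\gamma^2a/4$. Hence

$$(\mathcal Pp^L)_3=\frac\gamma2\cdot\frac{a-b}{a+b}\ge\frac{\gamma^3}{16}.$$

Finally, let $\mathcal P_{23}\to1$ with the other margins fixed. Then $p^L$ tends to vertex 1 and its gap tends to $\mathcal P_{31}$, which can be arbitrarily close to 1. ∎

### B.3 Proof of Theorem 2.3

Set $\epsilon=\delta/5$, $\ell=\log(1/\epsilon)$ and $m=\lceil10^5\ell/\epsilon\rceil$. The instance will have $n=7(m+1)+2$ options. For a random variable $X$, write $q_\epsilon(X)=\min\{x:\Pr(X>x)\le\epsilon\}$.

**Step 1: The cascade.** Let $\alpha=\epsilon/4$ and $B=4/\alpha$. For levels $0\le i\le m$, define rewards $R_i=B^i$. Define weights $\mu_0=1$ and $\mu_i=\alpha(1+\alpha)^{i-1}$ for $i\ge1$, so that $\sum_{i\le k}\mu_i=(1+\alpha)^k$.

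Let $X_t$ equal $R_i$ with probability $\mu_ie^{tR_i}/Z(t)$, where $Z(t)$ is the normalizer. We claim that for every $K\ge1$,

$$\int_{-K}^{K}\big(q_\epsilon(X_t)-\mathbb EX_t\big)\,dt\le\ell+4-\frac{m\epsilon}{16}.\tag{2}$$

Fix $1\le k\le m$ and $t=-B^{-k-1}$. The levels below $k$ have total unnormalized weight at least $\frac12(1+\alpha)^{k-1}$. The other levels have weight at most

$$\alpha(1+\alpha)^{k-1}\sum_{j\ge0}(1+\alpha)^je^{-B^{j-1}}\le2\alpha(1+\alpha)^{k-1}.$$

Since $X_t$ is stochastically increasing in $t$, we get $q_\epsilon(X_t)\le B^{k-1}$ for all $t\le-B^{-k-1}$. We now split the integral into three parts.

- On $[-K,-1]$ the quantile is $R_0$, so the integrand is nonpositive.
- On $[-1,0]$, cutting at the points $-B^{-k-1}$ gives $\int q_\epsilon\le1+m/B$. Since $Z(-1)\le1$, we also have $\int\mathbb EX_t=\log\frac{Z(0)}{Z(-1)}\ge m\alpha/2$.
- On $[0,K]$ the integrand is at most $R_m-\mathbb EX_t=\frac d{dt}\log\Pr(X_t=R_m)$, which integrates to at most $\log(2/\alpha)$.

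Adding the three parts proves (2).

**Step 2: Seven blocks.** The options are pairs $(a,i)$, with block $a\in\mathbb Z_7$ and level $0\le i\le m$. Let $k_0=3$ and $k_i=2$ for $i\ge1$. For a large number $\Lambda$ and parameters $u\in[-1,1]^{m+1}$, define

$$L_{(a,i),(b,j)}=R_i-R_j+\Lambda\,g_{a-b}(i,j).$$

Here $g_0=0$, and for $k=1,2,3$,

$$g_k(i,j)=1+u_i^+\mathbf 1[k=k_i]+u_j^-\mathbf 1[k=k_j],\qquad g_{-k}(i,j)=-g_k(j,i),$$

where $u^\pm=\max(\pm u,0)$. This preference is invariant under rotation of the blocks.

Let $\tau=\max(1,\eta)$. Choose $K\in[2000\tau,2001\tau]$, taking it to be an odd multiple of $\eta/2$ if $\eta>0$. We study one *phase* $t\in[-K,K]$, in which block 0 hands over to block 1.

In Steps 2–5, asymptotic notation refers to $\Lambda\to\infty$ with $\delta$ fixed. It is uniform in $u$ and in $\eta\in[0,1]$. For $\eta>1$ it may depend on $\eta$.

Call blocks 0 and 1 *inner* and the others *outer*. The inner options follow an exact Bradley–Terry model with rewards $\rho_{a,i}=R_i+a\Lambda$. Their target scores are

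$$y^*_{0,i}(t)=\log\mu_i+(t+K)R_i,\qquad y^*_{1,i}(t)=\log\mu_i+(t-K)R_i+\Lambda t,$$

so that $\dot y^*=\rho$. During the phase we normalize rewards by $r_{0,0}=R_0$.

**Step 3: Fitted rewards.** Assume the following at time $t$.

> (H) The inner scores are within 1 of $y^*(t)$, and the outer options have total mass at most $e^{-4\Lambda}$.

*Inner options.* Let $z=r-\rho$. Let $i$ be an inner option maximizing $z$, and let $j$ be the heaviest inner option. In equation (1) for $i$, every inner term $p_k(\sigma(r_i-r_k)-Q_{ik})$ is nonnegative, so each is at most $e^{-4\Lambda}$. We have $p_j=\Omega(1)$, $|\rho_i-\rho_j|\le\Lambda+O(1)$ and $\sigma'(x)\ge e^{-|x|}/4$. The term $k=j$ therefore gives $z_i-z_j=O(e^{-\Lambda})$. The minimum of $z$ is treated in the same way, so

$$r=\rho+O(e^{-\Lambda})\quad\text{on the inner options.}\tag{3}$$

*Outer options.* All log-odds are at most $3\Lambda+O(1)$ in absolute value. By (3),

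$$F(x)\le\sigma(x)+e^{-4\Lambda},\qquad1-F(x)\le\sigma(\Lambda+O(1)-x)+e^{-4\Lambda}.$$

Hence every outer reward satisfies $-3-o(1)\le r/\Lambda\le4+o(1)$.

We can say more when $|t|\ge4$. Let $b=\mathbf 1[t>0]$. Block $b$ holds all but $O(e^{-4\Lambda})$ of the mass, and each of its members has mass $\Omega(1)$. Thus $1-F(x)=\Theta(\sigma(b\Lambda-x))+O(e^{-4\Lambda})$.

For an outer option $(a,i)$ with $a-b=k\in\{1,2,3\}$,

$$1-(Qp)_{a,i}=\Theta\big(e^{-\Lambda\min_jg_k(i,j)}\big),\qquad\min_jg_k(i,j)=1+u_i^+\mathbf 1[k=k_i]\le2.$$

The formula for the minimum holds because some $j$ has $k_j\ne k$. If $a-b=-k$, the same reasoning applies to $F$ and $(Qp)_{a,i}$, with exponent $1+u_i^-\mathbf 1[k=k_i]$.

Define $e_{k,i}=u_i^+\mathbf 1[k=k_i]-u_i^-\mathbf 1[k=-k_i]$ for $k\in\mathbb Z_7$. Let $\operatorname{sgn}$ be $+1$ on $\{1,2,3\}$ and $-1$ on $\{4,5,6\}$. By (1),

$$r_{a,i}/\Lambda=f_{a,i}(t)+o(1)\ \text{ for }|t|\ge4,\qquad f_{a,i}(t):=b+\operatorname{sgn}(a-b)+e_{a-b,i}.\tag{4}$$

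So, to leading order, $u_i$ steers level $i$ without affecting any other level.

For $|t|<4$ we have $|r_{a,i}/\Lambda-f_{a,i}|\le6+o(1)$, and these times have $d_\eta$-measure at most $8+\eta$. The step function $f_{a,i}$ has one jump, of size at most 5. Therefore, if (H) holds at all times before $t$,

$$\Big|\frac{y_{a,i}(t)-y_{a,i}(-K)}{\Lambda}-\int_{-K}^tf_{a,i}\Big|\le60\tau.\tag{5}$$

**Step 4: A periodic orbit.** Let $(D_0,\dots,D_6)=(0,1,3,5,5,3,1)$. Describe the initial and final scores of the phase by arrays $x$ and $x'$:

$$y_{a,i}(-K)=\log\mu_i+\Lambda(x_{a,i}-KD_a),$$
$$y_{a,i}(K)-\Lambda K=\log\mu_i+\Lambda(x'_{a-1,i}-KD_{a-1}).$$

If $x'=x$, the phase rotates the policy by one block, so the orbit has period $14K$.

We find such an $x$ by guessing the errors in (3) and (5). Consider the box of arrays $\xi$ with $|\xi_{1,i}|\le\Lambda^{-2}$ and $|\xi_{a,i}|\le60\tau$ for $a\ne1$. Given $\xi$, define $u$ by

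$$2Ku_i=-2KR_i/\Lambda-\sum_{a\ne1}\xi_{a,i},$$

and define $x$ by

$$x_{0,i}=\xi_{1,i},\quad x_{6,i}=\xi_{0,i},\quad x_{a-1,i}=x_{a,i}+K(e_{a,i}+e_{a-1,i})+\xi_{a,i}\quad(a=6,\dots,2).\tag{6}$$

For large $\Lambda$ we have $2K|u_i|\le420\tau$, so $|u_i|<1$ and $|x_{a,i}|\le780\tau$. Since $\sum_{a=2}^6(e_{a,i}+e_{a-1,i})=2u_i$, we get $x_{1,i}=-2KR_i/\Lambda$. Thus block 1 starts exactly at $y^*(-K)$, and block 0 starts within $1/\Lambda$ of it.

We next check that (H) holds throughout the phase. Suppose that it holds before time $t$. By (3), the inner scores at $t$ are $y^*(t)+O(1/\Lambda)$, and the largest of them is $\Lambda t^++O(1)$.

If $x$, $u$ and the error in (5) were all zero, each outer score would be at most $\Lambda(t^+-K)+O(1)$. These three quantities add at most $(780+420+60)\tau\Lambda$, while $K\ge2000\tau$. So the outer mass at $t$ is below $e^{-5\Lambda}$. Induction on the steps, or continuity when $\eta=0$, now gives (H) on the whole phase.

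Define $\xi'$ by (6), with $x'$ in place of $x$ on the left-hand sides and $\xi'$ in place of $\xi$. By (3), $\xi'_{1,i}=O(e^{-\Lambda})$ and $\xi'_{0,i}=O(1/\Lambda)$. For $2\le a\le6$ we have

$$D_{a-1}-D_a+\operatorname{sgn}(a)+\operatorname{sgn}(a-1)=0,$$

so (5) gives $|\xi'_{a,i}|\le60\tau$.

Thus $\xi\mapsto\xi'$ maps the box continuously into itself. Brouwer's theorem gives a fixed point, at which $x'=x$. Let $p^\circ$ be the initial policy of the resulting periodic orbit.

**Step 5: The winner loses along this orbit.** Add an option $c$ with $Q_{cj}=1-\delta$ for all $j\ne c$, at first with mass zero. Over one phase, the linearized dynamics multiply $p_c$ by $e^\Gamma$, where

$$\Gamma=\int_{-K}^Kr_c\,d_\eta t-\Big[\log\sum_je^{y_j}\Big]_{-K}^{K}.$$

Draw an inner option $(J,I)$ with probability proportional to $e^{y^*(t)}$, and put $Y_t=R_I+\Lambda J$. The bracketed term equals $\int_{-K}^K\mathbb EY_t\,dt+o(1)$. By (3),

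$$1-F\big(q_{3\epsilon}(Y_t)+\ell\big)\le3\epsilon+\sigma(-\ell)+o(1)<\delta=1-F(r_c).$$

Hence $r_c\le q_{3\epsilon}(Y_t)+\ell$.

*Case $\eta\le1$.* The quantile of $Y_t$ is nondecreasing in $t$, so its left Riemann sum is at most its integral. A union bound gives $q_{3\epsilon}(Y_t)\le q_{2\epsilon}(R_I)+\Lambda q_\epsilon(J)$. We treat the two terms separately.

For $|t|\ge\Lambda^{-1/2}$, the law of $R_I$ is within $o(1)$ in total variation of that of $X_{t+K}$ (if $t<0$) or $X_{t-K}$ (if $t>0$). So $\int(q_{2\epsilon}(R_I)-\mathbb ER_I)\,dt$ is at most the left side of (2) plus $o(1)$.

The log-odds $\psi(t)$ of the event $J=1$ satisfy $\psi(0)=O(1)$ and $\psi'=\Lambda+O(1)$. Changing variables,

$$\Lambda\int_{-K}^K(q_\epsilon(J)-\mathbb EJ)\,dt=\int_{\mathbb R}\big(\mathbf 1[\sigma(\psi)>\epsilon]-\sigma(\psi)\big)d\psi+o(1)=\log\frac{1-\epsilon}{\epsilon}+o(1).$$

Altogether, $\Gamma\le4004\ell+4-m\epsilon/16+o(1)\le-1$.

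*Case $\eta>1$.* Every grid time has $|t|\ge1/2$, so $r_c\le\Lambda\mathbf 1[t>0]+O(1)$. The positive grid times in $[-K,K)$ have measure $K-\eta/2$, whereas the bracketed term is $\Lambda K+O(1)$. Hence $\Gamma\le-\Lambda\eta/2+O(1)\le-1$.

We now fix a sufficiently large $\Lambda$. A single value serves for all $\eta\le1$.

**Step 6: A full-support orbit.** Add a last option $s$, with $L_{js}=v_j$ for all $j\ne s$. Here $|v_j-\bar v|\le1$, and $\bar v-2$ bounds all other log-odds. The option $c$ is still a $\delta$-winner. Every other row of $Q$ strictly dominates row $s$. By (1) and $F'\le1/4$, there is $\omega>0$ such that

$$r_j-r_s\ge\omega\quad\text{for all }j\ne s\text{ and all }p,v.\tag{7}$$

Let $\Phi_v$ be the time-$14K$ map on the affine hull of the simplex, in coordinates centered at $p^\circ$. Then $\Phi_v(0)=0$ for every $v$. Let $A=D\Phi_{\bar v\mathbf 1}(0)$. The coordinates $p_c$ and $p_s$ are left eigenvectors of $A$. By Step 5 and (7), their eigenvalues lie in $(0,e^{-7}]$.

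We use the Lyapunov–Perron construction of a stable manifold, keeping track of its uniformity. By Lemma 2.1(a), each update is the identity plus $\eta$ times a map with bounded derivatives, and the flow has a smooth vector field. So $\Phi_v$ has bounded $C^2$ norm in $(p,v)$ on a ball of fixed radius. The seven-block coordinates of $p^\circ$ are bounded below. These bounds, and hence all constants below, are uniform in $\eta\le1$.

Choose $\lambda\in[0.6,0.9]$ at distance at least $2\theta$ from the modulus of every eigenvalue of $A$, where $\theta=1/(20n)$. Let $\Pi$ be the spectral projection for the eigenvalues of modulus below $\lambda$. Cramer's rule bounds the resolvent on the circles of radii $\lambda\pm\theta$ in terms of $n$ and $\|A\|$. Therefore

$$\|A^k\Pi\|\le C(\lambda-\theta)^k,\qquad\|A^{-k}(I-\Pi)\|\le C(\lambda+\theta)^{-k}.$$

Put $h_v=\Phi_v-A$, and fix a tangent vector $d$ with $d_c=d_s=1$. For small $\kappa>0$ and $\|v-\bar v\mathbf 1\|_\infty\le\kappa$, consider the equations

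$$z_k=\kappa A^k\Pi d+\sum_{0\le j<k}A^{k-1-j}\Pi h_v(z_j)-\sum_{j\ge k}A^{k-1-j}(I-\Pi)h_v(z_j),\qquad k\ge0.$$

The map $h_v$ vanishes at 0 and is $O(\kappa)$-Lipschitz on a ball of radius $O(\kappa)$. So, for small $\kappa$, the right side is a contraction of a ball of radius $O(\kappa)$ in the norm $\sup_k\lambda^{-k}\|z_k\|$. Its fixed point is continuous in $v$ and satisfies $z_{k+1}=\Phi_v(z_k)$.

The coordinates $c$ and $s$ vanish on the range of $I-\Pi$, so $(z_0)_c=(z_0)_s=\kappa$. For a small fixed $\kappa$, every coordinate of the policy $p^v=p^\circ+z_0$ is therefore at least $\kappa$. Along its orbit, $p_c=O(\lambda^k)$ after $k$ periods. Rewards are bounded, so the decay is exponential at intermediate times too.

**Step 7: A uniform start.** Run the dynamics backward from $p^v$, which Lemma 2.1(c) allows. By (7), $1-p_s(-t)=O(e^{-\omega t})$. At the vertex $s$ we have $r_j-r_s=v_j$, and $r$ is Lipschitz. Hence

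$$y_j(-t)-y_s(-t)=-v_jt+w_j(v,t),$$

where $w$ is uniformly bounded and continuous in $v$.

Given an integer $N$, choose $t$ within $\tau$ of $(\log N)/\bar v$, taking it to be a multiple of $\eta$ if $\eta>0$. For all large $N$, the map $v\mapsto(\mathbf 1\log N+w(v,t))/t$ sends the cube $\|v-\bar v\mathbf 1\|_\infty\le\kappa$ into itself. At a Brouwer fixed point, $p_j(-t)=p_s(-t)/N$ for every $j\ne s$. We take this policy as the start.

Splitting $s$ into $N$ mutually tied copies leaves (1) unchanged and makes the start uniform. This proves part 1 and the final claims of the theorem.

**Step 8: The gap at all times.** For every $j\ne c$,

$$(Qp)_c-(Qp)_j\ge\tfrac12p_c+(1-\delta)(1-p_c)-\delta p_c-(1-p_c)=\tfrac12p_c-\delta.$$

If $p_c$ ever reached $2\delta$, then $c$ would have the largest reward from that time on, and $p_c$ could not tend to zero. So $p_c<2\delta$ for every iterate and every mixture of iterates. It follows that $(\mathcal Pp)_c\ge(1-2\delta)^2\ge1-4\delta$. ∎

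### B.4 Proof of Proposition 2.4

Equation (1) for $c$ gives

$$\sum_{j\ne c}p_j\sigma(r_j-r_c)\le\delta(1-p_c).$$

Let $M$ bound all reward differences. A rival $j$ whose score is within $2\eta M$ of the best rival's has $p_j\ge e^{-2\eta M}(1-p_c)/(n-1)$. Hence $\sigma(r_j-r_c)\le e^{2\eta M}(n-1)\delta$. For small $\eta$, this gives $r_c-r_j\ge\omega$ for a fixed $\omega\in(0,M]$.

Every other rival gains at most $\eta M$ on $c$ in one step. Thus $\max_{j\ne c}(y_j-y_c)$ falls by at least $\eta\omega$ per step, or at rate $\omega$ when $\eta=0$. ∎

### B.5 Proof of Theorem 2.5

**An expansion.** Start with three options and $\mathcal P=\gamma C$, where $C$ is antisymmetric with $(C_{23},C_{31},C_{12})=(1,2,3)$ and $\gamma$ is small. By Section B.2, all nonstationary full-support orbits of the flow are closed. Write $\langle\cdot\rangle$ for the average over a period.

Put $x=r/2$, which is $O(\gamma)$ by Lemma 2.1(a), and let $M_k=\sum_ip_ix_i^k$. Note that $M_1=0$. A fourth option $c$ of mass zero that ties with the others satisfies $\sum_ip_i\tanh(x_c-x_i)=0$. Expanding,

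$$x_c=-\tfrac13M_3-\tfrac13M_2M_3+\tfrac2{15}M_5+O(\gamma^7).\tag{8}$$

Define

$$G(z)=\int_0^zs\operatorname{sech}^2s\,ds=\frac{z^2}2-\frac{z^4}4+O(z^6),\qquad\mathcal G=\sum_{i,j}p_ip_jG(x_i-x_j).$$

The part of $\dot{\mathcal G}$ that comes from $\dot x$ is a multiple of $r^\top H\dot r$, which equals $r^\top Wr=0$ by Lemma 2.1(b). Using $\dot p_i=2p_ix_i$ for the remaining part, we get

$$\dot{\mathcal G}=2M_3-M_5-2M_2M_3+O(\gamma^7).$$

Since $\mathcal G=M_2+O(\gamma^4)$, we also have $\mathcal G\dot{\mathcal G}=2M_2M_3+O(\gamma^7)$. Both $\dot{\mathcal G}$ and $\mathcal G\dot{\mathcal G}$ average to zero over a period. Substituting into (8),

$$\langle x_c\rangle=-\tfrac1{30}\langle M_5\rangle+O(\gamma^7).\tag{9}$$

**The fifth moment does not vanish.** As $\gamma\to0$, the field $x/\gamma$ converges smoothly to

$$w=Cp=(3p_2-2p_3,\ p_3-3p_1,\ 2p_1-p_2).$$

In the time variable $2\gamma t$, the orbit through a given point converges, together with its period, to the orbit of $\dot p_i=p_iw_i$. That orbit is a level curve $\{U=h\}$ of $U=p_1p_2^2p_3^3$. So $\langle M_5\rangle/\gamma^5$ tends to a positive multiple of $\oint\sum_iw_i^4\,dp_i$. By Stokes' theorem, this integral equals

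$$\pm4\int_{U\ge h}\varphi\,dp_1dp_2,\qquad\varphi=5w_1^3+4w_2^3+3w_3^3.$$

Suppose that it vanished for every $h\in(0,\max U)$. Integrating over $h$ would give $\int U\varphi=0$, so $\varphi$ would have mean zero under the Dirichlet$(2,3,4)$ law. By homogeneity, it would also have mean zero when $p_1,p_2,p_3$ are replaced by independent Gamma variables with shapes $2,3,4$.

Under that law, the first three cumulants of $w_1,w_2,w_3$ are $(1,43,98)$, $(-2,22,-100)$ and $(1,11,26)$. Their third moments are therefore $228$, $-240$ and $60$. The mean of $\varphi$ is $1140-960+180=360$, a contradiction.

By (9), some closed orbit has $\langle r_c\rangle\ne0$ for small $\gamma$. Replacing $C$ by $-C$ negates every reward and reverses each orbit. For one of the two signs, then, $\langle r_c\rangle<0$. This inequality persists when each $Q_{cj}$ is raised slightly above $1/2$, which makes $c$ a Condorcet winner.

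**Openness.** Take a section transverse to this orbit in the four-option simplex, with coordinates $(z,p_c)$. The return map is smooth in $(z,p_c,Q)$. For all nearby $Q$, it is the identity on $\{p_c=0\}$, because the three-option orbits remain closed. In a neighborhood it therefore satisfies

$$|z'-z|\le C_0\,p_c,\qquad p_c'\le\lambda p_c,$$

with constants $C_0$ and $\lambda<1$. If $p_c$ starts small enough, the total drift of $z$ is at most $C_0p_c/(1-\lambda)$, so the orbit stays in this neighborhood. Thus $p_c$ decays geometrically on an open set of pairs $(Q,p(0))$.

**Raters.** We use the construction of McGarvey (1953). An equal mixture of the rankings $(i,j,k,l)$ and $(l,k,i,j)$ has margin 1 on the pair $(i,j)$ and margin 0 on every other pair. Mixtures of these realize every $\mathcal P$ with $\sum_{i<j}|\mathcal P_{ij}|\le1$. For small $\gamma$, our open set can be taken inside this region. ∎

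### B.6 Proof of Proposition 2.6

Equation (1) says that $(\mathcal Pp)_i=\sum_jp_j\tanh\frac{r_i-r_j}2$. Let $2D$ be the range of $r$. Subtract the equation for the smallest reward from the equation for the largest. Since $\tanh$ is subadditive on $[0,\infty)$, this gives $\tanh D\le2\gamma$. Hence

$$\big|(\mathcal Pp)_i-r_i/2\big|\le D-\tanh D\le\operatorname{artanh}(2\gamma)-2\gamma\le4\gamma^3,$$

and $D\le9\gamma/4$.

By Hoeffding's lemma, $\log\sum_jp_je^{\eta r_j}\le\eta^2D^2/2$. Summing the changes in $\log p_i$ over $T$ steps gives $\eta\sum_tr_i\le\log n+T\eta^2(9\gamma/4)^2/2$. Dividing by $2\eta T$ and adding the error $4\gamma^3$ proves the bound. ∎
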